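\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{criterion}[theorem]{Criterion}

\newcommand{\thetacriterion}{$\theta$-criterion}
\newcommand{\realdom}{\mathbf{R}}
\newcommand{\Glocal}{\widetilde{G}}
\newcommand{\Ordo}[1]{\mathcal{O}(#1)}
\newcommand{\re}{\operatorname{Re}}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{On majorants and the error estimate for fast multipole methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Engblom bounded the relative error of the $p$th order fast multipole
  method under the \thetacriterion\ by a constant times
  $\theta^{p+1}/(1-\theta)^{2}$. The estimate concerns rotationally
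  invariant kernels which are comparable to the harmonic potential and
  whose first few derivatives obey harmonic bounds. We give a short
  proof in which the kernel is compared with one rational function,
  whose error is bounded by two geometric series. Only the sign of
  Taylor's remainder is used. The resulting bound is a constant
  independent of $p$ times $\theta^{p+1}/(1-\theta)$. Invariance is
  understood with respect to rotations about arbitrary centers; an
  example shows that rotations about the origin alone do not suffice
  for Engblom's explicit bound.
\end{abstract}

\end{frontmatter}

%**************************************************************************

\section{Motivation}

Fast multipole methods (FMMs) \cite{FMM} compute the sums
\begin{align}
  \label{eq:sum}
  \Phi(x_{i}) &= \sum_{j \neq i} G(x_{i},x_{j}),
  \quad x_{1},\ldots,x_{N} \in \realdom^{D},
\end{align}
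by substituting a truncated expansion for the kernel $G$ whenever its
arguments lie in two well-separated boxes. Engblom \cite{engblom},
building on \cite{griebel}, formulated a separation criterion with one
parameter $\theta \in (0,1)$ which is suited to boxes of unequal
size. It has since been used in adaptive codes for graphics processors
and for distributed machines \cite{goude,bull}. The main result of
\cite{engblom} is that, for a general class of kernels, the relative
error at order $p$ is at most a constant times
$\theta^{p+1}/(1-\theta)^{2}$. Explicitly,
\cite[Eqs.~(3.3) and (3.5)]{engblom} add up to
\begin{align}
  \label{eq:old}
  cC \, (p+1) \, \frac{3-\theta^{2}}{(1-\theta)^{2}} \, \theta^{p+1},
\end{align}
where $c$ and $C$ are constants associated with the kernel.

That proof, the only one we know for this class of kernels, treats the
far-to-far and the far-to-local error separately. Each is written in
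terms of multivariate integral remainders, reduced by the multinomial
theorem, estimated under the integral sign, and converted to a
relative error. The second also requires the summation of an infinite
series inside the integral. For particular kernels one can work with
explicit convergent series instead. See \cite{FMM} for the classical
case, \cite{wala} for the three-dimensional Laplace kernel with
unequal radii, and \cite{wang} for layered media, where the
translation is viewed as a rectangular truncation of a double series.
The kernels of \cite{engblom}, however, are only assumed to have
finitely many derivatives.

Our observation is that no remainder of $G$ needs to be estimated. The
truncation error is a linear functional which is nonnegative on
functions with nonnegative derivatives. We may therefore replace $G$
by a rational function with larger derivatives, for which the
geometric series settles the matter. This is Cauchy's method of
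majorants (see e.g.~\cite{krantz}), applied on a whole square rather
than at a point, so that analyticity is not needed.

Section~\ref{sec:assumptions} contains the hypotheses. There we also
justify a bound on mixed directional derivatives which \cite{engblom}
takes directly from rotational invariance. The proof of the error
estimate is in Section~\ref{sec:analysis}, and it improves on
\eqref{eq:old} for all $p$ and $\theta$. Section~\ref{sec:examples},
on which the proof does not depend, shows that the rate is attained,
and that \eqref{eq:old} would be false if invariance were required
only for rotations about the origin.

%**************************************************************************

\section{Separation criterion and kernel assumptions}
\label{sec:assumptions}

We recall the setting of \cite[Sect.~2]{engblom}. The norm is
Euclidean and the order $p \ge 0$ is fixed.

\begin{criterion}[\thetacriterion]
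  \label{crit:theta}
  Let $\theta \in (0,1)$, and let $S_{1},S_{2} \subset \realdom^{D}$
  lie in closed balls with centers $x_{0},y_{0}$ and radii
  $r_{1},r_{2}$, where $d = \|x_{0}-y_{0}\| > 0$. Write $R$ for the
  larger radius and $r$ for the smaller. The sets are called
  \emph{well-separated} if $R+\theta r \le \theta d$.
\end{criterion}

If $0 \le a \le r_{1}$ and $0 \le b \le r_{2}$, then both $a+\theta b$
and $b+\theta a$ are at most $R+\theta r \le \theta d$. Adding these
gives $a+b \le 2\theta d/(1+\theta) < d$. Hence
\begin{align}
  \label{eq:geom}
  \frac{a}{d-b} \le \theta, \qquad \frac{b}{d-a} \le \theta, \qquad
  \frac{d+a+b}{d-a-b} \le \frac{1+3\theta}{1-\theta}.
\end{align}

\begin{assumption}[Kernel regularity]
  \label{ass:reg}
  For $x \neq y$ and multi-indices with $|\alpha|,|\beta| \le p+1$,
  the derivatives $G_{\alpha,\beta} =
  \partial_{x}^{\alpha}\partial_{y}^{\beta}G$ are continuous and, with
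  $n = |\alpha|+|\beta|$ and constants $c,C > 0$,
  \begin{align}
    \label{eq:upper}
    |G_{\alpha,\beta}(x,y)| &\le C \, n! \, \|x-y\|^{-n-1}, \\
    \label{eq:lower}
    \|x-y\|^{-1} &\le c \, G(x,y).
  \end{align}
\end{assumption}

\begin{assumption}[Rotational invariance]
  \label{ass:rot}
  $G(Tx,Ty) = G(x,y)$ for every rotation $T$ of $\realdom^{D}$, about
  any center.
\end{assumption}

The center of rotation is not specified in \cite{engblom}; we return
to this in Section~\ref{subsec:origin}. The role of
Assumption~\ref{ass:rot}, there and here, is to free \eqref{eq:upper}
from the coordinate axes: for $u,v \in \realdom^{D}$ and $j,k \le
p+1$,
\begin{align}
  \label{eq:dir}
  \left| (u \cdot \nabla_{x})^{j} (v \cdot \nabla_{y})^{k} G(x,y) \right|
  &\le C \, \frac{(j+k)! \, \|u\|^{j} \|v\|^{k}}{\|x-y\|^{j+k+1}}.
\end{align}
The far-to-local estimate of \cite{engblom} obtains this by invoking
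the invariance once for $u$ and once for $v$. Since a single rotation
cannot in general put both vectors on coordinate axes, we fill in the
step. It follows from a classical fact due to Banach \cite{banach},
for which we give a version of the known extremal argument
(cf.~\cite{bochnak,pappas}).

\begin{lemma}[Banach]
  \label{lem:banach}
  For a real symmetric $n$-linear form $L$ on $\realdom^{D}$, the
  maximum $M$ of $|L(w_{1},\ldots,w_{n})|$ over unit vectors is
  attained with $w_{1} = \cdots = w_{n}$.
\end{lemma}

\begin{proof}
  Choose a maximizer for which $\sigma = \sum_{i} w_{i}$ is longest.
  Changing the sign of $w_{i}$ cannot lengthen $\sigma$, so $\sigma
  \cdot w_{i} \ge 1$. Suppose that, say, $w_{1} \neq w_{2}$, and put
  $m = (w_{1}+w_{2})/2$, $z = (w_{1}-w_{2})/2$. Then $\sigma \cdot m
  \ge 1$ and $\|m\|^{2}+\|z\|^{2} = 1$, so $0 < \|m\| < 1$. From
  $L(w_{1},w_{2},\ldots) = L(m,m,\ldots)-L(z,z,\ldots)$ we get
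  $|L(m,m,\ldots)| \ge M-M\|z\|^{2} = M\|m\|^{2}$. Replacing both
  $w_{1}$ and $w_{2}$ by $m/\|m\|$ thus gives another maximizer. Its
  sum is $\sigma$ plus a positive multiple of $m$, which is longer
  than $\sigma$, a contradiction.
\end{proof}

For $D = 1$, \eqref{eq:dir} is just \eqref{eq:upper}. For $D \ge 2$,
every translation is a product of two half-turns, so $G(x,y) =
g(x-y)$. Let $L$ be the derivative of order $n = j+k$ of $g$ at
$x-y$. Rotating a unit vector $w$ onto the first axis and using
\eqref{eq:upper} gives $|L(w,\ldots,w)| \le C \, n! \,
\|x-y\|^{-n-1}$. The left side of \eqref{eq:dir} is
$|L(u,\ldots,u,v,\ldots,v)|$, so \eqref{eq:dir} follows from the
lemma.

%**************************************************************************

\section{Analysis}
\label{sec:analysis}

Let $S_{1}$ and $S_{2}$ be well-separated, let $x = x_{0}+u \in S_{1}$
and $y = y_{0}+v \in S_{2}$, and put $a = \|u\|$, $b = \|v\|$. The FMM
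expands the kernel to order $p$ about $y_{0}$ and then to order $p$
about $x_{0}$, which produces
\begin{align*}
  \Glocal_{p}(x,y) &= \sum_{|\alpha|,|\beta| \le p}
  \frac{u^{\alpha}}{\alpha!} \frac{v^{\beta}}{\beta!} \,
  G_{\alpha,\beta}(x_{0},y_{0}).
\end{align*}
For a function $h(s,t)$ on $[0,1]^{2}$, write $h_{j,k} =
\partial_{s}^{j}\partial_{t}^{k}h$ and
\begin{align*}
  E(h) &= h(1,1)-\sum_{j,k \le p} \frac{h_{j,k}(0,0)}{j! \, k!}.
\end{align*}
\emph{If $h_{j,k} \ge 0$ on the square for all $j,k \le p+1$, then
  $E(h) \ge 0$.} Indeed, a function on $[0,1]$ with nonnegative
$(p+1)$st derivative lies above its $p$th Taylor polynomial at $0$.
Using this first in $t$ and then in $s$,
\begin{align}
  \label{eq:sign}
  h(1,1) &\ge \sum_{k \le p} \frac{h_{0,k}(1,0)}{k!}
  \ge \sum_{j,k \le p} \frac{h_{j,k}(0,0)}{j! \, k!}.
\end{align}

Now compare the two functions
\begin{align*}
  f(s,t) = G(x_{0}+su,y_{0}+tv), \qquad F(s,t) = \frac{C}{d-sa-tb}.
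\end{align*}
By the chain rule, $E(f) = G(x,y)-\Glocal_{p}(x,y)$. The arguments of
$G$ in $f$ are at least $d-sa-tb > 0$ apart, so \eqref{eq:dir} gives
\begin{align*}
  |f_{j,k}| &\le \frac{C \, (j+k)! \, a^{j}b^{k}}{(d-sa-tb)^{j+k+1}}
  = F_{j,k}, \qquad j,k \le p+1.
\end{align*}
Therefore $E(F \pm f) \ge 0$, that is, $|E(f)| \le E(F)$.

The power series of $F$ has nonnegative coefficients and converges at
$(1,1)$, and $E(F)$ is the sum of the coefficients of those
$s^{j}t^{k}$ with $j > p$ or $k > p$. It is thus at most the tail of
the geometric series for $F(s,1)$ plus the tail of that for
$F(1,t)$. By \eqref{eq:geom},
\begin{align}
  \label{eq:abs}
  |G(x,y)-\Glocal_{p}(x,y)| &\le
  \sum_{j > p} \frac{C a^{j}}{(d-b)^{j+1}}+
  \sum_{k > p} \frac{C b^{k}}{(d-a)^{k+1}}
  \le \frac{2C \, \theta^{p+1}}{d-a-b}.
\end{align}
Finally, $1 \le c \, (d+a+b) \, G(x,y)$ by \eqref{eq:lower}. With the
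last inequality in \eqref{eq:geom}, this completes the proof of the
following theorem.

\begin{theorem}
  \label{th:main}
  Let $G$ satisfy Assumptions~\ref{ass:reg} and \ref{ass:rot}, and let
  $S_{1},S_{2}$ satisfy Criterion~\ref{crit:theta}. Then for all $x
  \in S_{1}$ and $y \in S_{2}$,
  \begin{align}
    \label{eq:main}
    |G(x,y)-\Glocal_{p}(x,y)| &\le
    2cC \, \frac{1+3\theta}{1-\theta} \, \theta^{p+1} \, G(x,y)
    \le \frac{8cC}{3} \, \frac{\theta^{p+1}}{(1-\theta)^{2}} \, G(x,y).
  \end{align}
\end{theorem}

The same relative bound holds for the potentials \eqref{eq:sum}. The
shifts between levels of the tree only change the center of a
polynomial of degree $p$, and are exact. Each term of \eqref{eq:sum}
is therefore either evaluated directly or replaced by $\Glocal_{p}$
for one well-separated pair of boxes. As the terms are positive, the
bounds \eqref{eq:main} may be added.

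Since $3-\theta^{2}-2(1+3\theta)(1-\theta) =
(1-2\theta)^{2}+\theta^{2} > 0$, the first bound in \eqref{eq:main} is
smaller than \eqref{eq:old}, even with the factor $p+1$ removed from
the latter. The two partial estimates of \cite{engblom} can also be
recovered. The far-to-far and far-to-local errors are, up to sign, the
first and second differences between adjacent members of
\eqref{eq:sign} for $h = f$. The comparison with $F$ applies to each
difference separately and bounds it by one of the two sums in
\eqref{eq:abs}, hence by $cC \, \theta^{p+1}(1+3\theta)/(1-\theta)$
relative to $G$. For the first difference one may instead use the
majorant $C/(\|x-y_{0}\|-tb)$ of $f(1,t)$, which turns $1+3\theta$
into $1+\theta$. This implies \cite[Eqs.~(3.3) and (3.5)]{engblom}.

Note also that the absolute bound \eqref{eq:abs} used no property of
the kernel other than \eqref{eq:dir}. Applied to $\re(\lambda G)$ with
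$|\lambda| = 1$, it extends to complex kernels satisfying
\eqref{eq:dir}. These include the kernel $1/(x-y)$, $x,y \in
\mathbf{C}$, used in the experiments of \cite{engblom}.

%**************************************************************************

\section{Examples}
\label{sec:examples}

\subsection{Sharpness of the rate}

The $n$th derivative of $1/\|z\|$ along a unit vector has modulus $n!
\, |P_{n}(\cos\psi)| \, \|z\|^{-n-1}$, where $P_{n}$ is the Legendre
polynomial and $\psi$ is the angle between the vector and $z$. Since
$|P_{n}| \le 1$ on $[-1,1]$, Lemma~\ref{lem:banach} shows that $G(x,y)
= 1/\|x-y\|$ satisfies our assumptions with $c = C = 1$. Place $x$ and
$y$ on the segment between the centers, with $a = b = r_{1} = r_{2} =
\theta d/(1+\theta)$. Then $f = F$, and each of the two sums in
\eqref{eq:abs} equals $\theta^{p+1}G(x,y)$. The relative error
therefore lies between $\theta^{p+1}$ and $2\theta^{p+1}$.

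\subsection{Rotations about the origin only}
\label{subsec:origin}

One might read the invariance assumption of \cite{engblom} as
referring to linear rotations only. We show that \eqref{eq:old} is
then false. For $D = 2$, $\theta = 9/10$ and each large $p$, we
construct a kernel which is invariant under these rotations and
satisfies Assumption~\ref{ass:reg} with $c = 1$ and $C = 3$, in such a
way that the relative errors tend to infinity with $p$.

Let $x_{0},y_{0}$ be unit vectors at an angle $\pi/4$, so that $d =
2\sin(\pi/8) \approx 0.765$. The set of all such pairs is the zero set
of
\begin{align*}
  Q(x,y) &= (\|x\|^{2}-1)^{2}+(\|y\|^{2}-1)^{2}+(x \cdot y-1/\sqrt{2})^{2}.
\end{align*}
On this set, $\|x\|_{\infty}\|y\|_{\infty} = \cos\psi\cos(\pi/4-\psi)
\le \cos^{2}(\pi/8) < 7/8$, where $\psi$ is the angle from $x$ to the
nearest axis. Put $\rho = \|x-y\|$, $\xi =
(\|x\|_{\infty}+\varepsilon)\rho$ and $\eta =
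(\|y\|_{\infty}+\varepsilon)\rho$. By compactness we can fix
$\varepsilon > 0$ so that
\begin{align}
  \label{eq:supp}
  \rho \le 1, \qquad \xi,\eta \ge 1/2, \qquad \xi\eta \le 7d^{2}/8
  \qquad \mbox{whenever } Q \le \varepsilon.
\end{align}
Let $\chi = \chi_{0}(Q)$, where $0 \le \chi_{0} \le 1$ is a cutoff
function of Gevrey class 2 which equals $1$ near $0$ and vanishes on
$[\varepsilon,\infty)$. Such functions exist, and the class is
preserved under composition with polynomials \cite[Chap.~1]{rodino}.
Thus $|\partial^{\gamma}\chi| \le (K|\gamma|^{2})^{|\gamma|}$ for some
$K$ and all $\gamma \neq 0$. Define $G = 2/\rho+H$, where
\begin{align*}
  H = A \, \chi \cos\frac{\omega(\|x\|^{2}+\|y\|^{2}-2)}{2}, \qquad
  \omega = p^{3}, \qquad
  A = \frac{(2p+2)!}{(7\omega^{2}d^{2}/8)^{p+1}}.
\end{align*}
This kernel is invariant under rotations about the origin.

To verify Assumption~\ref{ass:reg}, let $\phi(z) =
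e^{i\omega(z^{2}-1)/2}$ for real $z$. We have
\begin{align}
  \label{eq:hermite}
  \phi^{(m)}(z) &= \phi(z) \sum_{0 \le 2l \le m} \binom{m}{2l} (2l-1)!! \,
  (i\omega)^{l} (i\omega z)^{m-2l},
\end{align}
and since $(2l-1)!! \le m^{l}$, it follows that $|\phi^{(m)}(z)| \le
(\omega|z|+\sqrt{m\omega})^{m}$. The cosine in $H$ is the real part of
a unimodular constant times the product of $\phi$ over the four
coordinates. For $|\alpha|,|\beta| \le p+1$, Leibniz' rule therefore
gives
\begin{align*}
  |H_{\alpha,\beta}| &\le A \, (\omega\|x\|_{\infty}+\delta)^{|\alpha|}
  (\omega\|y\|_{\infty}+\delta)^{|\beta|}, \qquad
  \delta = \sqrt{(p+1)\omega}+K(2p+2)^{2}.
\end{align*}
Take $p$ so large that $\delta \le \varepsilon\omega$ and $\omega/2
\ge 2p+2$. On the support of $\chi$, \eqref{eq:supp} then yields
\begin{align*}
  \frac{\rho^{n+1}|H_{\alpha,\beta}|}{n!} &\le
  A \, \frac{(\omega\xi)^{|\alpha|}(\omega\eta)^{|\beta|}}{n!} \le
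  A \, \frac{(\omega^{2}\xi\eta)^{p+1}}{(2p+2)!} \le 1,
  \qquad n = |\alpha|+|\beta|,
\end{align*}
because the second expression increases with $|\alpha|$ and $|\beta|$
in the given range. Hence $G$ satisfies Assumption~\ref{ass:reg} with
$c = 1$ and $C = 3$.

Now take $r_{1} = r_{2} = a = 9d/19$, which satisfies the criterion
with $\theta = 9/10$, and let $x = (1+a)x_{0}$, $y = (1+a)y_{0}$. Near
$s = t = 0$, the contribution of $H$ to $f$ is $A \re
[\phi(1+as)\phi(1+at)]$. Its contribution to $\Glocal_{p}(x,y)$ is
therefore $A \re (P^{2})$, where $P = \sum_{m \le p}
a^{m}\phi^{(m)}(1)/m!$. For $m \le p$ we have $\binom{m}{2l}(2l-1)!!
\le p^{2l}$, so \eqref{eq:hermite} gives $\phi^{(m)}(1) =
(i\omega)^{m}(1+\Ordo{1/p})$ uniformly in $m$. Each term of $P$ is
then $\Ordo{p^{-2}}$ times the next, and $P = (i\omega
a)^{p}(1+\Ordo{1/p})/p!$. Using $(2p+2)! \ge 4^{p}(p!)^{2}$, we obtain
\begin{align*}
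  |A \re (P^{2})| &\sim A \, \frac{(\omega a)^{2p}}{(p!)^{2}} \ge
  \frac{1}{\omega^{2}} \left( \frac{32a^{2}}{7d^{2}} \right)^{p} =
  \frac{1}{p^{6}} \left( \frac{2592}{2527} \right)^{p} \to \infty.
\end{align*}
The contribution of $2/\rho$ to $\Glocal_{p}(x,y)$ stays bounded by
Theorem~\ref{th:main}, and $0 < G(x,y) \le 3/\|x-y\|$. The relative
error thus tends to infinity, whereas \eqref{eq:old} tends to zero.

%**************************************************************************

\section{Conclusions}

For kernels satisfying Assumptions~\ref{ass:reg} and \ref{ass:rot},
the error of a cluster-to-cluster interaction is at most $C$ times the
error for the harmonic potential with both points moved onto the
segment between the centers, at unchanged distances from their own
centers. This comparison needs only the sign of Taylor's remainder in
one variable. The harmonic error is bounded by two geometric tails,
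and the \thetacriterion\ makes both of their ratios at most
$\theta$. The estimate of \cite{engblom} follows for all $p \ge 0$,
all $\theta \in (0,1)$ and every dimension, without the factor $p+1$
and with one power of $1-\theta$ in place of two.

%**************************************************************************

\begin{thebibliography}{12}

\bibitem{banach}
S.~Banach, \"Uber homogene Polynome in $(L^{2})$, Studia Math. 7
(1938) 36--44.

\bibitem{bochnak}
J.~Bochnak, J.~Siciak, Polynomials and multilinear mappings in
topological vector spaces, Studia Math. 39 (1971) 59--76.

\bibitem{bull}
J.~Bull, S.~Engblom, Distributed and adaptive fast multipole method in
three dimensions, arXiv:2002.04894 (2020).

\bibitem{engblom}
S.~Engblom, On well-separated sets and fast multipole methods,
Appl.~Numer.~Math. 61 (2011) 1096--1102. arXiv:1006.2269.

\bibitem{goude}
A.~Goude, S.~Engblom, Adaptive fast multipole methods on the GPU,
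arXiv:1205.4611 (2012).

\bibitem{FMM}
L.~Greengard, V.~Rokhlin, A fast algorithm for particle simulations,
J.~Comput.~Phys. 73 (1987) 325--348.

\bibitem{griebel}
M.~Griebel, S.~Knapek, G.~Zumbusch, Numerical Simulation in Molecular
Dynamics, Springer, Berlin, 2007.

\bibitem{krantz}
S.G.~Krantz, H.R.~Parks, A Primer of Real Analytic Functions, second
ed., Birkh\"auser, Boston, 2002.

\bibitem{pappas}
A.~Pappas, Y.~Sarantopoulos, A.~Tonge, Norm attaining polynomials,
Bull.~London Math.~Soc. 39 (2007) 255--264.

\bibitem{rodino}
L.~Rodino, Linear Partial Differential Operators in Gevrey Spaces,
World Scientific, Singapore, 1993.

\bibitem{wala}
M.~Wala, A.~Kl\"ockner, On the approximation of local expansions of
Laplace potentials by the fast multipole method, arXiv:2008.00653
(2020).

\bibitem{wang}
B.~Wang, W.~Zhang, W.~Cai, Exponential convergence for multipole and
local expansions and their translations for sources in layered media:
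three-dimensional Laplace equation, arXiv:2008.00571 (2020).

\end{thebibliography}

\end{document}
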